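\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\setenumerate{label=(\alph*)}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Po}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

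\title{A plane condition for the stable recovery of piecewise polynomial images from incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tomography with incomplete data, an edge is called visible if the data see its normal direction. We show that the stable recovery of piecewise polynomial images is governed by a weaker condition: every plane containing the normal has to contain some visible direction. For any bounded linear operator that is injective on distributions, this condition gives H\"older stability for images with bounded values and slopes and a bounded number of edges from a compact smooth family. The edges may intersect arbitrarily. For piecewise constant images with disjoint smooth edges, it gives the $L^1$-rate $\delta^{1/2}$ for total variation regularization, and local Lipschitz stability if at most half a derivative is lost in the visible directions. Conversely, if some plane containing a normal is entirely invisible, no method has a H\"older rate for generic nearby edges. We apply this to photoacoustic tomography with detectors on an open part of a strictly convex surface. In two dimensions the condition holds for every detector arc and every smooth interior sound speed, trapping or not, once the uniqueness time is exceeded. In three dimensions, for constant speed and long enough measurements, a connected detector acts like its convex hull.
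\end{abstract}

\section{Introduction}

We study the recovery of an image $f$, supported in a compact set $K\subset\R^d$, from data
\begin{equation}\label{eq:ip}
 y^\delta=\Ao f+z\,,\qquad \norm{z}\le\delta\,,
\end{equation}
where $\Ao$ is a bounded linear operator between Hilbert spaces. If $\Ao$ has a diagonal frame decomposition (DFD), then \eqref{eq:ip} can be regularized by thresholding frame coefficients \cite{Don,CD}. Frikel and Haltmeier \cite{FH} proved that this direct method converges at a linear rate when $f$ has finitely many nonzero coefficients, as $\ell^1$-regularization does. Their examples are the Radon transform and the wave equation of photoacoustic tomography, both with complete data.

In practice the data are often incomplete, and the images are sparse in a different sense: they are simple away from their edges. Microlocal analysis divides the directions at each point into visible and invisible ones \cite{Qui,XWAK,SU}. For the wave equation, a direction is visible if the ray it defines reaches the detector, as in the geometric control condition \cite{BLR}. Invisible directions exclude H\"older stability on Sobolev balls \cite{Ngu}, and in limited angle tomography curvelet regularization sets the invisible coefficients to zero \cite{Fri}. Edges with an invisible normal are therefore commonly regarded as lost. This raises two questions. Which edges of a sparse image are stably determined by incomplete data? And is thresholding still as good as $\ell^1$-regularization?

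We answer the first question, up to a borderline case, for general operators. Call a direction $\nu$ \emph{detectable} at $x$ if every two-dimensional subspace containing $\nu$ contains a direction that is visible at $x$. Call it \emph{blind} if one such subspace consists of invisible directions. For operators that are injective on distributions, our main results are as follows.
\begin{itemize}
\item Piecewise polynomial images with bounded values and slopes, whose edges are $n$ members of a compact family of smooth edges with detectable normals, are determined with H\"older stability (Theorem~\ref{thm:holder}). Corners, junctions and cusps are allowed.
\item For piecewise constant images with disjoint smooth edges and detectable normals, total variation regularization converges at the rate $\delta^{1/2}$ in $L^1$, and linearly in a negative Sobolev norm (Theorem~\ref{thm:tv}). No source condition is assumed. If $\Ao$ loses at most half a derivative in the visible directions, the stability near such an image is Lipschitz (Theorem~\ref{thm:lip}).
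\item If the normal is blind at one point of a smooth jump, then every method fails to have a H\"older rate for generic nearby edges (Theorem~\ref{thm:blind}).
\end{itemize}
The second question has a negative answer for tight frames. With the parameter choices of \cite{FH}, a single invisible normal rules out every H\"older rate for DFD thresholding (Proposition~\ref{prop:dfd}).

Consider, for instance, photoacoustic tomography with detectors on an open part $\Sigma$ of a strictly convex surface (Corollary~\ref{cor:pat}). For $d=2$, \emph{all} edges are detectable as soon as the measurement time exceeds the time needed for uniqueness. The arc $\Sigma$ may be arbitrarily short and the sound speed may be trapping. For $d=3$, constant speed, connected $\Sigma$ and long enough measurements, the classical requirement that a normal line meets $\Sigma$ is replaced by the requirement that it meets the interior of the \emph{convex hull} of $\Sigma$.

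Lipschitz stability for severely ill-posed problems is well known on finite-dimensional sets of unknowns \cite{AV,AAS}, whereas our classes are infinite-dimensional. The results on total variation regularization in \cite{BO,IMS,DDP} take a source condition as a hypothesis. We use that the gradient of a piecewise constant image is annihilated by a function vanishing on its edges. Ongie and Jacob \cite{OJ} exploited this relation for Fourier samples and for edges that are zero sets of trigonometric polynomials. Here it serves to propagate regularity in the frequency variable, from visible to invisible directions. The resulting geometric conditions resemble those of Orlov \cite{Orl} and Tuy \cite{Tuy} for recovering arbitrary functions from line integrals.

\subsection*{Outline}

Section~\ref{sec:def} defines detectable directions and determines them for the Radon transform and the wave equation. Section~\ref{sec:stab} contains the stability estimates. Section~\ref{sec:reg} treats total variation regularization, DFD thresholding and blind edges.

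\section{Detectable directions}\label{sec:def}

\subsection{Formal definition}

Let $d\ge2$, let $K\subset\R^d$ be compact, and let $\X$ be the space of real $L^2$-functions vanishing outside $K$. We write $\norm{\cdot}_t$ for the norm of $H^t(\R^d)$, $\jb\xi=(1+\abs\xi^2)^{1/2}$, $e_\xi(x)=e^{\mathrm ix\cdot\xi}$ and $x=(x',x_d)$. The Fourier multiplier with symbol $\one_V$ is denoted by $\Po_V$. Operators are complexified where needed, and the constant $C$ may change from line to line. We always assume:

\begin{framed}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} $\Ao\colon\X\to\Y$ is a bounded linear operator into a real Hilbert space.
\item\label{a2} If $h_i\in\X$, $h_i\to h$ in some $H^{-N}(\R^d)$ and $\Ao h_i\to0$, then $h=0$.
\end{enumerate}
\end{framed}

Condition \ref{a2} is what we mean by injectivity on distributions. It implies that for all $M\ge0$ and $\epsilon>0$,
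\begin{equation}\label{eq:ehrling}
 \norm h_{-M-1}\le\epsilon\norm h_{-M}+C_{\epsilon,M}\norm{\Ao h}\qquad(h\in\X)\,.
\end{equation}
Otherwise there would be $h_i$ with $\norm{h_i}_{-M-1}=1$, $\norm{h_i}_{-M}\le1/\epsilon$ and $\Ao h_i\to0$. By Rellich's theorem a subsequence would have a nonzero limit in $H^{-M-1}$.

We fix a number $\sigma\ge0$, the loss of derivatives in the visible directions.

\begin{definition}[Visibility]
A direction $\xi_0\ne0$ is \emph{visible} at $x_0$ if there are an open set $U\ni x_0$ and an open cone $V\ni\xi_0$ such that, for all $\chi\in C_c^\infty(U)$ and all $N\ge0$,
\begin{equation}\label{eq:vis}
 \norm{\Po_V(\chi h)}_{-\sigma}\le C_{\chi,N}\bigl(\norm{\Ao h}+\norm h_{-N}\bigr)\qquad(h\in\X)\,.
\end{equation}
It is \emph{invisible} at $x_0$ if there are such $U$ and $V$, with $U\subset K$, for which instead
\begin{equation}\label{eq:invis}
 \norm{\Ao(\chi e_\xi)}\le C_{\chi,N}\jb\xi^{-N}\qquad(\xi\in V)\,.
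\end{equation}
\end{definition}

Both properties are open in $(x_0,\xi_0)$. Since $\Ao$ is real, both are invariant under $\xi_0\mapsto-\xi_0$. Finitely many pairs $(U,V)$ at the same point can be merged by intersecting the neighborhoods and uniting the cones.

\begin{definition}[Plane condition]
A direction $\nu\ne0$ is \emph{detectable} at $x$ if every two-dimensional subspace $\Pi\ni\nu$ contains a direction that is visible at $x$. It is \emph{blind} at $x$ if, for some such $\Pi$, all nonzero elements of $\Pi$ are invisible at $x$.
\end{definition}

Visible directions are detectable. For $d=2$, one visible direction at $x$ makes all directions detectable at $x$. Detectability is open in $(x,\nu)$, because the set of two-dimensional subspaces is compact and visibility is open.

We need a standard fact on changes of variables in a uniform version. A sequence is called \emph{bounded in $C_c^\infty(U)$} if its supports lie in one compact subset of $U$ and each derivative is uniformly bounded.

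\begin{lemma}[Change of variables]\label{lem:change}
Let $\Phi$ be a diffeomorphism from $U$ onto an open subset of $\R^d$, let $\Phi_i\to\Phi$ in $C^\infty(U)$, and let $(a_i)$ be bounded in $C_c^\infty(U)$. Let $V$ be an open cone and $V'$ a closed cone with $D\Phi(x)^{\mathsf T}\eta\in V$ for $x\in U$ and $\eta\in V'\setminus\{0\}$. Then for all $t$, $N$ there is $C$ such that, for large $i$ and all $w\in H^{-N}$,
\[
 \norm{\Po_{V'}((a_iw)\circ\Phi_i^{-1})}_t\le C\bigl(\norm{\Po_Vw}_t+\norm w_{-N}\bigr)\,.
\]
\end{lemma}

\begin{proof}
For large $i$, the map $\Phi_i$ is a diffeomorphism on a fixed neighborhood of the supports, and $w\mapsto(a_iw)\circ\Phi_i^{-1}$ is uniformly bounded on $H^t$. This handles $\Po_Vw$. The contribution of $w-\Po_Vw$ has the Fourier transform
\[
 \eta\mapsto(2\pi)^{-d}\int_{\R^d\setminus V}\hat w(\xi)\int a_i(x)\abs{\det D\Phi_i(x)}\,e^{\mathrm i(x\cdot\xi-\Phi_i(x)\cdot\eta)}\dd x\dd\xi\,.
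\]
By compactness, $\abs{\xi-D\Phi_i(x)^{\mathsf T}\eta}\ge(\abs\xi+\abs\eta)/C$ on the supports for $\xi\notin V$, $\eta\in V'$ and large $i$. Integration by parts bounds the inner integral by $C_L(1+\abs\xi+\abs\eta)^{-L}$ for every $L$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Radon transform}

Let $\Theta=-\Theta\subset\mathbb S^{d-1}$ be open and nonempty, and let $\Ao h\in L^2(\Theta\times\R)$ consist of the integrals of $h$ over the hyperplanes with normal in $\Theta$. The Fourier slice theorem gives
\[
 \norm{\Ao h}^2=C_d\int_{\xi/\abs\xi\in\Theta}\abs{\hat h(\xi)}^2\abs\xi^{1-d}\dd\xi\,.
\]
Thus \ref{a1} holds, and \ref{a2} follows from the analyticity of $\hat h$. By Lemma~\ref{lem:change} with $\Phi_i=\operatorname{Id}$, the directions in $\Theta$ are visible with $\sigma=(d-1)/2$. The directions outside $\overline\Theta$ are invisible at interior points of $K$, because $\hat\chi$ decays rapidly. Hence a unit vector is detectable if every great circle through it meets $\Theta$. It is blind at interior points if one of these circles misses $\overline\Theta$.

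\subsection{Inversion of the wave equation}

Consider the initial value problem
\begin{equation}\label{eq:wave}
 (\partial_t^2-c^2\Delta)p=0\ \text{ in }\R\times\R^d\,,\qquad p(0,\cdot)=f\,,\qquad\partial_tp(0,\cdot)=0\,.
\end{equation}
Rays are unit speed geodesics of the metric $c^{-2}\mathrm dx^2$, and $\dist_c$ is the associated distance. We assume:

\begin{framed}
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item\label{w1} $G\supset K$ is a bounded, smooth, strictly convex domain (its boundary has positive principal curvatures).
\item $c\in C^\infty(\R^d)$ is positive and equals $1$ outside a compact subset of $G$.
\item\label{w3} $\Sigma\subset\partial G$ is nonempty and relatively open, and $T>\max_{x\in K}\dist_c(x,\Sigma)$.
\end{enumerate}
\end{framed}

Let $\Lambda f$ be the trace of $p$ on $(0,\infty)\times\partial G$, and let $\Ao f$ be its restriction to $(0,T)\times\Sigma$, measured in $L^2$. By finite speed of propagation, points at distance greater than $T$ from $\Sigma$ do not influence the data. This explains the bound on $T$.

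A pair $(x,\xi)$ with $x\in G$ defines two rays, which start at $x$ in the directions $\pm\xi$. A ray that reaches $\partial G$ crosses it transversally and never returns. We call the time and place of the crossing its \emph{exit point}. We use two known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{f1} $\Lambda$ is the sum of two Fourier integral operators of order zero, one for each ray. Each is elliptic on its canonical relation, which is the graph of the map sending $(x,\xi)$ to the corresponding covector over the exit point, where this exists. The two maps are injective and have disjoint ranges. See \cite[Section~3]{SU}. This follows by restricting the half-wave propagators to a hypersurface transversal to the rays, so trapped rays play no role.
\item\label{f2} Under \ref{w1}--\ref{w3}, a smooth $f$ with support in $K$ and $\Ao f=0$ vanishes \cite[Theorem~2]{SU}.
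\end{enumerate}

\begin{proposition}[Detectability for the wave equation]\label{prop:wave}
Under \ref{w1}--\ref{w3}, the operator $\Ao$ satisfies \ref{a1} and \ref{a2}, and the following hold with $\sigma=0$.
\begin{enumerate}
\item\label{pw1} $\xi$ is visible at $x\in K$ if one of the two rays has its exit point in $(0,T)\times\Sigma$. It is invisible at $x\in\operatorname{int}K$ if neither has an exit point in $[0,T]\times\overline\Sigma$.
\item\label{pw2} If $d=2$, every direction is detectable at every point of $K$.
\item\label{pw3} Let $d=3$, $c=1$, $T>\operatorname{diam}G$, and let $\Sigma$ be connected. Then $\nu$ is detectable at $x\in K$ if the line $x+\R\nu$ meets the interior of $\operatorname{conv}\Sigma$. It is blind at $x\in\operatorname{int}K$ if this line misses $\operatorname{conv}\overline\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
There is $t_0>0$ such that $p$ vanishes near $\partial G$ for $\abs t\le t_0$ whenever $f$ is supported in $K$. By \ref{f1} and \cite[Section~25.3]{Hor}, $\Lambda$ is continuous on distributions and from $L^2_{\rm comp}$ to $L^2_{\rm loc}$. This gives \ref{a1}.

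If $h$ is a limit as in \ref{a2}, the solution $p$ with initial value $h$ is even in $t$ and has zero trace on $(-T,T)\times\Sigma$. Convolve $p$ in $t$ with an even mollifier supported in $(-\epsilon,\epsilon)$. The result is smooth, because the time frequency does not vanish on the wave front set of $p$. It solves \eqref{eq:wave} with an initial value $h_\epsilon$ supported within distance $C\epsilon$ of $K$, and it vanishes on $(0,T-\epsilon)\times\Sigma$. For small $\epsilon$, \ref{f2} applies to this support and this time. Hence $h_\epsilon=0$, and $h=\lim h_\epsilon=0$.

\ref{pw1}: Let $\theta\in C_c^\infty((0,\infty)\times\partial G)$ be real. By \ref{f1} and the composition theorem \cite[Section~25.2]{Hor}, $Q=\Lambda^*\theta^2\Lambda$ is a pseudodifferential operator of order zero in $G$. It is elliptic at $(x,\xi)$ if $\theta\ne0$ at one of the exit points, and smoothing near $(x,\xi)$ if no exit point lies in $\operatorname{supp}\theta$.

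In the first case take $\theta$ supported in $(0,T)\times\Sigma$ and nonzero at the exit point. Local $L^2$-norms of $Qh$ are then bounded by $C\norm{\Ao h}$, so \eqref{eq:vis} follows from the microlocal elliptic estimate for $Q$. In the second case take $\theta=1$ on $[t_0,T]\times\overline\Sigma$ and $\theta=0$ near the exit points. Then $\norm{\Ao h}^2\le\langle Qh,h\rangle$, which gives \eqref{eq:invis}.

\ref{pw2}: Given $x\in K$, choose a point of $\Sigma$ at distance less than $T$ from $x$. The metric is complete, so a minimizing ray joins the two points. Its initial direction is visible at $x$.

\ref{pw3}: A plane through an interior point of $\operatorname{conv}\Sigma$ has points of $\Sigma$ strictly on both sides. It therefore meets the connected set $\Sigma$, and the direction from $x$ to a point of intersection is visible. If the line misses the compact convex set $\operatorname{conv}\overline\Sigma$, project along $\nu$ and separate. This gives a plane that contains the line and misses $\overline\Sigma$.
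\end{proof}

\section{Stability estimates}\label{sec:stab}

\subsection{Division by an edge function}

The proofs rest on the next lemma. It states that, given the data, one can divide by the defining function of a detectable edge at the cost of one derivative. In coordinates that flatten the edge, multiplication by this function differentiates the Fourier transform along lines parallel to the normal. The plane condition provides initial values on these lines. The lemma is an elementary relative of the propagation of singularities theorem \cite[Section~26.1]{Hor} and of the radial point estimates of Melrose \cite{Mel}.

\begin{lemma}[Division estimate]\label{lem:div}
Let $\rho_i\to\rho$ in $C^\infty(\R^d)$ be real functions, where $\rho(x_0)=0$ and $\nu=\nabla\rho(x_0)\neq0$ is detectable at $x_0$. Let $\pi\colon\R^d\to\R^{d-1}$ be linear with kernel $\R\nu$, and put $\Phi_i(x)=(\pi(x-x_0),\rho_i(x))$. Then there are a ball $U$ around $x_0$ on which $\Phi_i$ is a diffeomorphism for large $i$, a closed cone $V'$, a number $b\geq1$, and a measurable family of intervals $J(\eta')$, $\eta'\in\R^{d-1}$, with
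\begin{equation}\label{eq:J}
\begin{gathered}
 J(\eta')\subset[-b\jb{\eta'},b\jb{\eta'}]\,,\qquad\abs{J(\eta')}\ge\jb{\eta'}/b\,,\\
 \{\eta'\}\times J(\eta')\subset V'\quad\text{for }\abs{\eta'}\ge1\,,
\end{gathered}
\end{equation}
such that the following holds. Let $(a_i)$ be bounded in $C_c^\infty(U)$, let $\beta$ be a multi-index, and let $N\geq0$, $s\ge\sigma+\abs\beta$ and $s>1/2$. Then there is $C$ such that, for large $i$ and all $h\in\X$,
\begin{align}
 \norm{\Po_{V'}((a_i\partial^\beta h)\circ\Phi_i^{-1})}_{-\sigma-\abs\beta}&\le C\bigl(\norm{\Ao h}+\norm h_{-N}\bigr)\,,\label{eq:flatvis}\\
 \norm{a_i\partial^\beta h}_{-s}&\le C\bigl(\norm{\rho_ia_i\partial^\beta h}_{1-s}+\norm{\Ao h}+\norm h_{-N}\bigr)\,.\label{eq:div}
\end{align}
\end{lemma}

\begin{proof}
The limit $\Phi$ of the maps $\Phi_i$ satisfies $D\Phi(x_0)^{\mathsf T}(\omega,\tau)=\pi^{\mathsf T}\omega+\tau\nu$. Let $\omega\in\mathbb S^{d-2}$. The plane spanned by $\pi^{\mathsf T}\omega$ and $\nu$ contains a visible direction. Since the visible directions form an open symmetric cone, it contains one of the form $\pi^{\mathsf T}\omega+\tau\nu$.

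By compactness there are finitely many closed sets $O_k$ covering $\mathbb S^{d-2}$, compact intervals $J_k$ of positive length, and a pair $(U,V)$ satisfying \eqref{eq:vis}, such that $D\Phi(x)^{\mathsf T}(O_k\times J_k)\subset V$ for $x\in U$. We take for $U$ a small ball. Let $V'$ be the closed cone generated by $\bigcup_kO_k\times J_k$. For $\abs{\eta'}\ge1$ put $J(\eta')=\abs{\eta'}J_k$, where $k$ is the first index with $\eta'/\abs{\eta'}\in O_k$. For $\abs{\eta'}<1$ put $J(\eta')=[-1,1]$. Then \eqref{eq:J} holds for some $b$. Estimate \eqref{eq:flatvis} follows from \eqref{eq:vis} and Lemma~\ref{lem:change} for $w=\partial^\beta(\chi h)$, where $\chi\in C_c^\infty(U)$ equals $1$ near the supports of the $a_i$.

Next let $F\in C^1(\R)$, and let $J\subset[-b,b]$ be an interval of length at least $1/b$. Then
\begin{equation}\label{eq:hardy}
 \int_\R\jb\tau^{-2s}\abs F^2\dd\tau\le C\int_\R\jb\tau^{2-2s}\abs{F'}^2\dd\tau+C\int_J\abs F^2\dd\tau\,.
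\end{equation}
Indeed, the right-hand side controls $\max_{[-b,b]}\abs F^2$, and $\jb\tau^{-2s}$ is integrable. Hardy's inequality
\[
 \int_b^\infty\tau^{-2s}\abs{F(\tau)-F(b)}^2\dd\tau\le\frac4{(2s-1)^2}\int_b^\infty\tau^{2-2s}\abs{F'}^2\dd\tau
\]
and its mirror image control the rest.

Now let $w$ be a compactly supported distribution in the variable $y$. Apply \eqref{eq:hardy} to $F(\tau)=\hat w(\eta',\jb{\eta'}\tau)$ and $J=J(\eta')/\jb{\eta'}$, multiply by $\jb{\eta'}^{1-2s}$, and integrate over $\eta'$. Since $\jb\eta=\jb{\eta'}\jb\tau$ for $\eta_d=\jb{\eta'}\tau$, we obtain
\[
 \norm w_{-s}\le C\bigl(\norm{y_dw}_{1-s}+\norm{\Po_{V'}w}_{-s}+\norm w_{-N-\abs\beta}\bigr)\,.
\]
The last term accounts for the bounded set $\abs{\eta'}<1$, $\abs{\eta_d}\le1$. Take $w=(a_i\partial^\beta h)\circ\Phi_i^{-1}$, use \eqref{eq:flatvis}, and return to the variable $x$. This gives \eqref{eq:div}.
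\end{proof}

\subsection{H\"older stability}

\begin{definition}[Edges and piecewise polynomials]
An \emph{edge} is a pair $(\rho,S)$, where $S\subset K$ is nonempty and compact and $\rho\in C^\infty(\R^d)$ is real with $\rho=0$ and $\nabla\rho\ne0$ on $S$. It is \emph{detectable} if $\nabla\rho(x)$ is detectable at each $x\in S$. Edges carry the product of the $C^\infty$-topology and the Hausdorff topology.

For a set $\mathcal E$ of edges and integers $n,r\ge1$, let $\mathcal P(\mathcal E,n,r)$ consist of all $f\in\X$ for which there are $(\rho_1,S_1),\dots,(\rho_n,S_n)\in\mathcal E$ such that $f$ is a polynomial of degree less than $r$ on each component of $\R^d\setminus\bigcup_jS_j$. The subset $\mathcal P_1(\mathcal E,n,r)$ is defined by the additional bounds $\abs f\le1$ and $\abs{\nabla f}\le1$ on these components.
\end{definition}

Nothing is assumed about the relative position of the edges. A typical compact set consists of all edges with $\abs{\nabla\rho}\ge1$ on $S$ and a prescribed bound on $\rho$ and on each of its derivatives.

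\begin{theorem}[H\"older stability]\label{thm:holder}
Let \ref{a1}, \ref{a2} hold, let $\mathcal E$ be a compact set of detectable edges, and let $n,r\ge1$. Then there is $C$ such that:
\begin{enumerate}
\item\label{h1} $\norm h_{1-\sigma-rn}\le C\norm{\Ao h}$ for all $h\in\mathcal P(\mathcal E,n,r)$.
\item\label{h2} $\norm{f-g}_{L^1}\le C\norm{\Ao f-\Ao g}^{1/(\sigma+2rn)}$ for all $f,g\in\mathcal P_1(\mathcal E,n,r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{h1}: Put $M=\sigma+rn-1$. If the claim fails, there are $h_i\in\mathcal P(\mathcal E,n,r)$ with $\norm{h_i}_{-M}=1$ and $\Ao h_i\to0$. By \eqref{eq:ehrling}, $\norm{h_i}_{-M-1}\to0$. After passing to a subsequence, the edges $(\rho_{j,i},S_{j,i})$ of $h_i$ converge to edges $(\rho_j,S_j)\in\mathcal E$.

Fix $x_0\in K$ and $\abs\beta=r$. List the indices $j$ with $x_0\in S_j$, each repeated $r$ times, as $j_1,\dots,j_L$, so that $0\le L\le rn$. Choose a cutoff $\chi$ equal to $1$ near $x_0$. We require that its support lies in the balls given by Lemma~\ref{lem:div} for the listed indices and misses the other sets $S_j$. For large $i$ it then misses the other sets $S_{j,i}$ as well. Put
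\[
 a_{l,i}=\chi\,\rho_{j_1,i}\cdots\rho_{j_l,i}\qquad(0\le l\le L)\,.
\]

We claim that $a_{L,i}\partial^\beta h_i=0$ for large $i$. This distribution is supported in the compact null set $Z=\bigcup_lS_{j_l,i}$, on which all derivatives of $a_{L,i}$ of order less than $r$ vanish. Let $\theta_\epsilon$ equal $1$ near $Z$, be supported within distance $\epsilon$ of $Z$, and have $k$-th derivatives of size $O(\epsilon^{-k})$. For a test function $\psi$,
\[
 \langle a_{L,i}\partial^\beta h_i,\psi\rangle=(-1)^r\int h_i\,\partial^\beta(\theta_\epsilon a_{L,i}\psi)\dd x\,.
\]
As $\epsilon\to0$, the second factor of the integrand stays bounded and the measure of its support tends to zero. This proves the claim.

Put $s_l=\sigma+r+L-l$. For $1\le l\le L$, estimate \eqref{eq:div} with $N=M+1$ gives
\[
 \norm{a_{l-1,i}\partial^\beta h_i}_{-s_l}\le C\norm{a_{l,i}\partial^\beta h_i}_{-s_{l+1}}+o(1)\qquad(i\to\infty)\,.
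\]
Descending from $l=L$ and using $s_1\le M+r$, we find $\norm{\chi\partial^\beta h_i}_{-M-r}\to0$. For $L=0$ this follows directly from the claim. A partition of unity on $K$ now yields the contradiction
\begin{equation}\label{eq:ell}
 \norm{h_i}_{-M}\le C\sum_{\abs\beta=r}\norm{\partial^\beta h_i}_{-M-r}+C\norm{h_i}_{-M-1}\to0\,.
\end{equation}

\ref{h2}: By compactness of $\mathcal E$, the functions $\rho$ are uniformly bounded in $C^2$ near $K$, and $\abs{\nabla\rho}$ is uniformly positive on $S$. Hence the $\epsilon$-neighborhood of any $S$ has measure at most $C\epsilon$ for $\epsilon\le1$. Let $h=f-g$, and let $h_\epsilon$ be its mollification at scale $\epsilon$. We have $\abs{h-h_\epsilon}\le2\epsilon$ outside the $\epsilon$-neighborhoods of the $2n$ edges, and $\abs{h-h_\epsilon}\le4$ inside them. Apply \ref{h1} with $2n$ edges, so that now $M=\sigma+2rn-1$. Then
\[
 \norm h_{L^1}\le C\epsilon+C\norm{h_\epsilon}_{L^2}\le C\epsilon+C\epsilon^{-M}\norm h_{-M}\le C\epsilon+C\epsilon^{-M}\norm{\Ao h}\,.
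\]
For $0<\norm{\Ao h}\le1$ take $\epsilon=\norm{\Ao h}^{1/(M+1)}$. The other cases are trivial.
\end{proof}

\subsection{Lipschitz stability for disjoint edges}

For an image $f$ whose edges do not meet, we obtain a linear estimate in $L^1$. We assume:

\begin{framed}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,start=3]
\item\label{a3} $f=\sum_{j=1}^nq_j\one_{D_j}$, where $q_j\ne0$ and the $D_j$ are smooth domains with $\overline{D_j}\subset\operatorname{int}K$ and pairwise disjoint boundaries.
\item\label{a4} The normal of $\Gamma=\bigcup_j\partial D_j$ is detectable at every point of $\Gamma$.
\end{enumerate}
\end{framed}

We fix a smooth function $\rho$ with zero set $\Gamma$ and $\nabla\rho\ne0$ on $\Gamma$. A \emph{deformation} of $f$ is an image $\sum_j\tilde q_j\one_{\Psi(D_j)}$, where $\tilde q\in\R^n$ and $\Psi$ is a diffeomorphism of $\R^d$ that equals the identity outside $K$.

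\begin{theorem}[Lipschitz stability]\label{thm:lip}
Let \ref{a1}--\ref{a4} hold with $\sigma\le1/2$. Then there are a constant $C$ and a neighborhood of $(\operatorname{Id},q)$ in $C^\infty\times\R^n$ such that any two deformations $g_1,g_2$ of $f$ with parameters in this neighborhood satisfy
\[
 \norm{g_1-g_2}_{L^1}\le C\norm{\Ao g_1-\Ao g_2}\,.
\]
\end{theorem}

\begin{proof}
Let $f_i$, $g_i$ be deformations whose parameters tend to $(\operatorname{Id},q)$. Put $h_i=f_i-g_i$ and $\delta_i=\norm{\Ao h_i}$. The topology is metrizable, so it suffices to show $\norm{h_i}_{L^1}=O(\delta_i)$ for all such sequences. Throughout, $i$ is large.

The edges of $f_i$ and $g_i$, together with $(\rho,\Gamma)$, form a compact set of detectable edges. Theorem~\ref{thm:holder}\ref{h1} gives $\norm{h_i}_{-M}\le C\delta_i$ with $M=\sigma+1$. Test $h_i$ with two fixed bump functions, one on each side of $\partial D_j$. This shows that the $j$-th coefficients of $f_i$ and $g_i$ differ by $O(\delta_i)$. Changing $g_i$ by $O(\delta_i)$ in $L^2$, we may assume that the coefficients agree and that $\norm{\Ao h_i}+\norm{h_i}_{-M}\le C\delta_i$.

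Let $\Psi_i$ be the diffeomorphism belonging to $f_i$, and put
\[
 \rho_i=\rho\circ\Psi_i^{-1}\,,\qquad E_i=\int\abs{\rho_i}\abs{h_i}\dd x\,.
\]
Fix $x_0\in\Gamma$ and use the coordinates $y=\Phi_i(x)$ of Lemma~\ref{lem:div}. In a fixed small box around $0$, the edge of $f_i$ is $\{y_d=0\}$. The edge of $g_i$ is a graph $\{y_d=\varphi_i(y')\}$ with $\varphi_i\to0$ in $C^\infty$. Up to a constant factor with a nonzero limit, $h_i$ equals $\ell_i=\one_{\{y_d>0\}}-\one_{\{y_d>\varphi_i(y')\}}$ in this box.

Choose cutoffs $\zeta(y')$ and $\theta(y_d)$ with values in $[0,1]$ and small supports, both equal to $1$ near $0$. Put $a_i=(\zeta\theta)\circ\Phi_i$ and $w_i=\zeta\theta\ell_i=\zeta\ell_i$. By \eqref{eq:flatvis} and $\sigma\le1/2$,
\begin{equation}\label{eq:layer}
 \norm{\Po_{V'}w_i}_{-1/2}+\norm{w_i}_{-M}\le C\delta_i\,.
\end{equation}
Define $v_i$ by
\[
 \hat v_i(\eta)=2\pi\,\widehat{\zeta\varphi_i}(\eta')\,\frac{\one_{J(\eta')}(\eta_d)}{\abs{J(\eta')}}\,.
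\]
Then $v_i(y',0)=\zeta\varphi_i(y')$. By \eqref{eq:J}, $\hat v_i$ vanishes outside the union of $V'$ and a fixed bounded set, and
\[
 \norm{v_i}_{1/2}\le C\norm{\zeta\varphi_i}_{L^2}\,,\qquad\norm{\partial_dv_i}_{L^\infty}\le C\int\jb{\eta'}\abs{\widehat{\zeta\varphi_i}}\dd\eta'\to0\,.
\]
We have $\int w_iv_i\dd y=\int\zeta\int_0^{\varphi_i}v_i\dd y_d\dd y'$. Estimate the left-hand side by \eqref{eq:layer}, and expand $v_i$ at $y_d=0$ on the right. This gives
\begin{equation}\label{eq:chart}
 \norm{\zeta\varphi_i}_{L^2}^2\le C\delta_i\norm{\zeta\varphi_i}_{L^2}+o(1)\int\zeta\varphi_i^2\dd y'\,.
\end{equation}
Moreover, $\norm{\zeta\varphi_i}_{L^2}^2\le\int\zeta\varphi_i^2\dd y'=2\int\abs{y_d}\abs{w_i}\dd y\le CE_i$.

There are finitely many charts, independent of $i$, whose sets $\{a_i=1\}$ cover the support of $h_i$. Summing over them, we get $E_i\le C\sum\norm{\zeta\varphi_i}_{L^2}^2$ and $\norm{h_i}_{L^1}\le C\sum\norm{\zeta\varphi_i}_{L^2}\le CE_i^{1/2}$. Now \eqref{eq:chart} yields $E_i\le C\delta_iE_i^{1/2}+o(1)E_i$. Hence $E_i^{1/2}\le C\delta_i$, as required.
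\end{proof}

Consequently, if $f$ belongs to one of the classes in Theorems~\ref{thm:holder}\ref{h2} and~\ref{thm:lip}, any member of the class that fits the data \eqref{eq:ip} up to $\delta$ has $L^1$-error $O(\delta^{1/(\sigma+2rn)})$ or $O(\delta)$, respectively. Finding such a member is a non-convex problem.

\section{Convergence rates of sparse regularization}\label{sec:reg}

\subsection{Total variation regularization}

Total variation regularization is $\ell^1$-analysis regularization with the gradient in place of the analysis operator of a frame. With $\TV(g)=\abs{Dg}(\R^d)$, it is the convex problem
\begin{equation}\label{eq:tv}
 \min\Bigl\{\tfrac12\norm{\Ao g-y^\delta}^2+\alpha\TV(g)\;:\;g\in\X,\ \abs g\le1\Bigr\}\,.
\end{equation}
The bound on $g$ is used only to ensure that a minimizer exists. We derive the rates from a variational inequality of the type introduced in \cite{HKPS}. Injectivity enters in a way similar to the theory of $\ell^1$-regularization in \cite{FG}.

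\begin{theorem}[Convergence rates]\label{thm:tv}
Let \ref{a1}--\ref{a4} hold, let $\abs f\le1$, and put $s=\sigma+d+1$. For the parameter choice $\alpha=C_0\delta$ with $C_0>0$ there is $C$ such that, for $0<\delta\le1$ and $\norm{\Ao f-y^\delta}\le\delta$, every minimizer $g$ of \eqref{eq:tv} satisfies
\[
 \norm{g-f}_{-s}\le C\delta\,,\qquad\norm{g-f}_{L^1}\le C\delta^{1/2}\,.
\]
\end{theorem}

\begin{proof}
First let $g\in\X$ be any function of bounded variation. Put $h=g-f$ and $R(g)=\int\rho^2\dd\abs{Dg}$. Since $\rho\,Df=0$ and $s-1>d/2$, we have $\norm{\rho^2\partial_kh}_{1-s}\le CR(g)$. For a cutoff $\chi$ supported near a point of $\Gamma$, two applications of \eqref{eq:div} with constant sequences give
\[
 \norm{\chi\partial_kh}_{-s-1}\le C\bigl(R(g)+\norm{\Ao h}+\norm h_{-s-1}\bigr)\,.
\]
For $\chi$ supported away from $\Gamma$, the same bound follows on dividing by $\rho^2$. Sum over a partition of unity as in \eqref{eq:ell}, and absorb the last term by \eqref{eq:ehrling}. The result is
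\begin{equation}\label{eq:weak}
 \norm h_{-s}\le C\bigl(R(g)+\norm{\Ao h}\bigr)\,.
\end{equation}

Choose a smooth, compactly supported vector field $\phi$ with $\phi=Df/\abs{Df}$ on $\Gamma$ and $\abs\phi\le1-2c_0\rho^2$ on $K$, for some $c_0>0$. To obtain it, extend the unit normal constantly along normal lines, and multiply by $1-\rho^2$ and by a cutoff to a thin collar of $\Gamma$. Then
\[
 \TV(g)\ge2c_0R(g)+\int\phi\cdot\mathrm dDg=2c_0R(g)+\TV(f)-\int h\operatorname{div}\phi\dd x\,.
\]
The last integral is at most $C\norm h_{-s-1}$. By \eqref{eq:ehrling} with small $\epsilon$ and by \eqref{eq:weak}, this is at most $c_0R(g)+C\norm{\Ao h}$. We have proved
\begin{equation}\label{eq:vsc}
 c_0R(g)\le\TV(g)-\TV(f)+C\norm{\Ao g-\Ao f}\,.
\end{equation}

Now let $g$ minimize \eqref{eq:tv}, and put $e=\norm{\Ao g-y^\delta}$. Comparison with $f$ gives $\TV(g)\le\TV(f)+\delta^2/(2\alpha)$ and, by \eqref{eq:vsc},
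\[
 \tfrac12e^2+\alpha c_0R(g)\le\tfrac12\delta^2+C\alpha(e+\delta)\,.
\]
Thus $e\le C\delta$ and $R(g)\le C\delta$, and \eqref{eq:weak} yields the first estimate.

For the second, let $b>0$ be so small that normal coordinates exist within distance $2b$ of $\Gamma$. Comparing $h$ with its mollification at scale $b/4$ shows
\[
 \int_{\{\dist(x,\Gamma)\ge b/2\}}\abs h\dd x\le C\int\abs\rho\dd\abs{Dh}+C\norm h_{-s}\,.
\]
On each normal segment, on either side of $\Gamma$, we use the one-dimensional inequality
\[
 \int_0^{b/2}\abs v\dd t\le2\int_{b/2}^b\abs v\dd t+\int_{(0,b)}t\dd\abs{v'}\,.
\]
It follows by averaging $\int_0^\tau\abs v\le\tau\abs{v(\tau)}+\int_{(0,b)}t\dd\abs{v'}$ over $\tau\in(b/2,b)$. Since $\abs\rho\abs{Dh}=\abs\rho\abs{Dg}$, we conclude that
\[
 \norm h_{L^1}\le C\int\abs\rho\dd\abs{Dg}+C\norm h_{-s}\le C\sqrt{R(g)\TV(g)}+C\delta\le C\delta^{1/2}\,.\qedhere
\]
\end{proof}

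\subsection{Comparison with DFD thresholding}

Following \cite{FH}, a DFD consists of a frame $(u_\lambda)$ of $\X$, a frame $(v_\lambda)$ of $\overline{\operatorname{ran}\Ao}$ and numbers $\kappa_\lambda>0$ with $\Ao^*v_\lambda=\kappa_\lambda u_\lambda$. If $(u_\lambda)$ is tight and normalized to have frame bound $1$, the thresholding estimator is
\[
 \Bo_\alpha y=\sum_\lambda\kappa_\lambda^{-1}\operatorname{soft}\bigl(\langle y,v_\lambda\rangle,\alpha d_\lambda/\kappa_\lambda\bigr)u_\lambda\,,
\]
where $\inf_\lambda d_\lambda>0$ and $\operatorname{soft}(t,a)=\operatorname{sign}(t)\max\{0,\abs t-a\}$. The convergence theory in \cite{FH} requires $\delta^2/\alpha\to0$.

\begin{proposition}[Thresholding misses invisible edges]\label{prop:dfd}
Let $f$ satisfy \ref{a3}, and let the normal of $\Gamma$ be invisible at one point of $\Gamma$. For any DFD with a tight frame $(u_\lambda)$ and any parameter choice $\alpha(\delta)\ge\delta^2$, there is no $\mu>0$ with $\norm{\Bo_{\alpha(\delta)}\Ao f-f}_{L^1}=O(\delta^\mu)$ as $\delta\to0$.
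\end{proposition}

\begin{proof}
The numbers $\langle\Ao f,v_\lambda\rangle$ are square summable, so only terms with $\kappa_\lambda\ge\alpha/C$ survive the thresholding. Substituting $u_\lambda=\kappa_\lambda^{-1}\Ao^*v_\lambda$ gives $\Bo_\alpha\Ao f=\Ao^*w_\alpha$ with $\norm{w_\alpha}\le C\alpha^{-2}\le C\delta^{-4}$. If the rate held, then for $\chi$ and $\xi$ as in \eqref{eq:invis} we would have
\[
 \abs{\langle f,\chi e_\xi\rangle}\le C\delta^\mu+C_N\delta^{-4}\jb\xi^{-N}\,.
\]
Taking $\delta=\jb\xi^{-N/5}$ shows that $\widehat{\chi f}$ decays rapidly in $V$. But the wave front set of $f$ contains all normals of $\Gamma$.
\end{proof}

\subsection{Blind edges}

We finally show that the plane condition cannot be dropped. Oscillating perturbations of a boundary are a familiar source of instability \cite{DR}. Here we compare two perturbations of opposite sign. This cancels the non-oscillating terms of even order, which the data would otherwise see.

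Let $f\in\X$ take two different constant values on the two sides of a smooth hypersurface near $x_0$, and let the normal be blind at $x_0$. Choose Euclidean coordinates in which $x_0=0$, the normal is the $x_d$-axis, and the invisible plane is spanned by the $x_1$- and $x_d$-axes. Near $0$ we then have $f=q_0+q_1\one_{\{x_d>\gamma(x')\}}$, with $q_1\ne0$, $\gamma(0)=0$ and $\nabla\gamma(0)=0$.

For a small ball $B\subset\R^{d-1}$ around $0$, let $\mathcal D$ be the Fr\'echet space of real smooth functions supported in $\overline B$. For small $\varphi\in\mathcal D$, let $f_\varphi$ arise from $f$ by replacing $\gamma$ with $\gamma+\varphi$.

\begin{theorem}[Instability of blind edges]\label{thm:blind}
In this situation there are a ball $B$ and an open neighborhood $\mathcal O\subset\mathcal D$ of $0$ with the following properties.
\begin{enumerate}
\item\label{b1} No estimate $\norm{f_\varphi-f_\psi}_{L^1}\le C\norm{\Ao f_\varphi-\Ao f_\psi}^\mu$ with $\mu>0$ holds for all $\varphi,\psi$ in a nonempty open subset of $\mathcal O$. There is also a compact subset of $\mathcal O$ on which no such estimate holds.
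\item\label{b2} For any maps $\mathbf R_\delta\colon\Y\to L^1(\R^d)$, $\delta>0$, the set of $\varphi\in\mathcal O$ for which
\[
 \sup\{\norm{\mathbf R_\delta y-f_\varphi}_{L^1}:\norm{y-\Ao f_\varphi}\le\delta\}=O(\delta^\mu)\quad(\delta\to0)
\]
holds with some $\mu>0$ is meagre.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\xi''=(\xi_2,\dots,\xi_{d-1})$, and likewise $x''$. By compactness, \eqref{eq:invis} holds for a neighborhood $U$ of $0$ and a cone $V=\{\abs{\xi''}<2b\abs\xi\}$ with $b>0$. For $d=2$ this means $V=\R^2\setminus\{0\}$. Fix $\chi\in C_c^\infty(U)$ equal to $1$ on a cylinder $B\times(-t_0,t_0)$ in which $f$ has the above form. Shrink $B$ so that $\abs\gamma<t_0/2$ and $\abs{\nabla\gamma}<b/2$ on $\overline B$. Let $\mathcal O$ be the convex set of all $\varphi\in\mathcal D$ satisfying the same two bounds. If $h=\chi h$, then $h=\chi\Po_Vh+\chi(h-\Po_Vh)$, and therefore
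\begin{equation}\label{eq:split}
 \norm{\Ao h}\le C_N\int_V\abs{\hat h(\xi)}\jb\xi^{-N}\dd\xi+C\norm{\hat h}_{L^2(\R^d\setminus V)}\,.
\end{equation}

\ref{b1}: Take $\varphi$ in the given open set and $0\ne\zeta\in\mathcal D$. Put
\[
 \varphi_\pm=\varphi\pm\lambda^{-k}\zeta(x')\cos(\lambda x_1)\,.
\]
If $k$ is fixed large enough, both functions lie in the open set for all large $\lambda$. The difference $h=f_{\varphi_-}-f_{\varphi_+}$ satisfies $\norm h_{L^1}\ge\lambda^{-k}/C$. Its Fourier transform is $\hat h(\xi)=\int H(x',\lambda x_1)\dd x'$, where
\[
 H(x',\vartheta)=q_1\lambda^{-k}\zeta\cos\vartheta\int_{-1}^1\exp\bigl(-\mathrm i\,[x'\cdot\xi'+(\gamma+\varphi+t\lambda^{-k}\zeta\cos\vartheta)\xi_d]\bigr)\dd t\,.
\]

For $\xi\notin V$, the gradient of the phase with respect to $x''$ has length at least $b\abs\xi$. Derivatives in $x''$ produce no powers of $\lambda$. Hence integration by parts gives $\abs{\hat h(\xi)}\le C_L\jb\xi^{-L}$ outside $V$, for all $L$ and uniformly in $\lambda$.

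Furthermore, $H(x',\vartheta+\pi)=-H(x',\vartheta)$. Let $\tau$ denote translation by $\pi/\lambda$ in $x_1$, with $\vartheta$ held fixed. The substitution $x_1\mapsto x_1+\pi/\lambda$ shows that replacing $H$ by $\frac12(1-\tau)H$ does not change $\hat h(\xi)$. The new integrand has the same symmetry in $\vartheta$. After $L$ such steps we obtain $\abs{\hat h(\xi)}\le C_L(\jb\xi/\lambda)^L$ for all $\xi$.

In \eqref{eq:split}, use the second bound for $\abs\xi\le\lambda^{1/2}$. For larger $\abs\xi$, use the first bound outside $V$ and $\abs{\hat h}\le C$ in $V$. It follows that $\norm{\Ao h}=O(\lambda^{-L})$ for every $L$, which excludes a H\"older estimate. In particular, there are pairs $\varphi_m,\psi_m\to0$ that violate the estimate with $C=m$ and $\mu=1/m$. Together with $0$ they form the required compact set.

\ref{b2}: Let $\mathcal O_m$ be the set of $\varphi\in\mathcal O$ for which the supremum is at most $m\delta^{1/m}$ for all $\delta\le1/m$. The set in question is $\bigcup_m\mathcal O_m$. If $\varphi,\psi\in\mathcal O_m$ and $\norm{\Ao f_\varphi-\Ao f_\psi}<\delta\le1/m$, then $y=\Ao f_\varphi$ is admissible for both images. Hence $\norm{f_\varphi-f_\psi}_{L^1}\le2m\delta^{1/m}$. By continuity of $\varphi\mapsto f_\varphi\in L^2$, this implication extends to the closure of $\mathcal O_m$ in $\mathcal O$. By \ref{b1}, that closure has empty interior.
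\end{proof}

Combining these results with Proposition~\ref{prop:wave} gives the following.

\begin{corollary}[Photoacoustic tomography]\label{cor:pat}
Assume \ref{w1}--\ref{w3}.
\begin{enumerate}
\item Let $d=2$. For every compact set $\mathcal E$ of edges and all $n,r\ge1$,
\[
 \norm{f-g}_{L^1}\le C\norm{\Ao f-\Ao g}_{L^2((0,T)\times\Sigma)}^{1/(2rn)}\qquad\bigl(f,g\in\mathcal P_1(\mathcal E,n,r)\bigr)\,.
\]
Moreover, the conclusions of Theorems~\ref{thm:lip} and~\ref{thm:tv} hold for every $f$ satisfying \ref{a3} and $\abs f\le1$.
\item Let $d=3$, $c=1$, $T>\operatorname{diam}G$, and let $\Sigma$ be connected. The same statements hold for edges all of whose normal lines meet the interior of $\operatorname{conv}\Sigma$. If an image satisfying \ref{a3} has a normal line that misses $\operatorname{conv}\overline\Sigma$, then the conclusions of Theorem~\ref{thm:blind} hold.
\end{enumerate}
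\end{corollary}

\begin{remark}
In three dimensions, choose finitely many points of $\partial G$ whose convex hull contains $K$ in its interior. Join them by curves in $\partial G$ and thicken the curves slightly. For $c=1$ and $T>\operatorname{diam}G$, this detector has arbitrarily small area and makes every edge in $K$ detectable.
\end{remark}

\section{Conclusion}

For piecewise polynomial images and operators that are injective on distributions, an edge need not be visible to be stably determined. It suffices that each plane through its normal contains a visible direction, and H\"older stability fails if one such plane is invisible. For piecewise constant images with disjoint smooth edges, total variation regularization exploits this gain, while DFD thresholding in a tight frame does not.

We have not treated the borderline directions that are neither detectable nor blind. The constants come from compactness arguments and may be very large for small detectors, and we do not claim that the H\"older exponents are optimal. For intersecting edges we have proved stability, but no rate for a convex method.

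\end{document}
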